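# Markov controls under skewed stable noise in one dimension: two actions can fail, three suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar control problem in strong formulation, with additive Brownian noise, in which a control with values in a compact set $U\subset\mathbb R$ multiplies an $\alpha$-stable noise. We assume $1<\alpha<2$ and jumps of both signs. We prove that Markov feedbacks with strong solutions achieve the value, for all bounded Lipschitz drifts and bounded Borel rewards, if and only if the stable noise is symmetric or $U$ does not have exactly two points. With skewed noise and no drift, a two-valued Borel feedback has a strong solution exactly when it is almost everywhere monotone in the direction of the skew. With a third action, every step feedback can be changed on a set of arbitrarily small measure so that pathwise uniqueness holds.

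**Key words.** Optimal control, dynamic programming, Markov controls, stable processes, strong solutions.

**AMS subject classifications.** Primary 93E20, 60H10; secondary 49L20, 60G52.

## 1. Introduction

We study the control problem

$$V(t,x):=\sup_\nu \mathbb E[f(X_T)],\qquad dX_s=\mu(s,X_s,\nu_s)\,ds+dW_s+\nu_s\,dZ_s,\quad X_t=x. \tag{1.1}$$

Here $W$ is a real Brownian motion and $Z$ is an independent $\alpha$-stable process, $1<\alpha<2$, with jumps of both signs. The control $\nu$ takes values in a compact set $U\subset\mathbb R$ and is predictable in the filtration of the noise.

Dynamic programming is expected to deliver two things. The first is an equation for $V$. For this purpose, Bouchard and Touzi [3] proved a weak dynamic programming principle, for noises with independent increments, which needs no measurable selection. The second is a nearly optimal rule $\nu_s=a(s,X_{s-})$ that uses only the current state. The pasting argument of [3] does not provide one, and such a rule is a control only if the closed-loop equation has a strong solution. Writing $V^M$ for the supremum over the rules with this property, we ask whether

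$$V^M=V. \tag{1.2}$$

For diffusions, Krylov [8, Chapter 5] proves (1.2) under nondegeneracy and structural conditions; see also Pradhan and Yüksel [17]. Other results change the class of controls. One may sample the state and remember it between sampling dates [9, 19], or allow relaxed controls and weak solutions [4, 12]. It is also known that an *optimal* feedback may have no strong solution [16, Example 2.7], but this does not by itself contradict (1.2).

We give a complete answer for the model (1.1). Theorem 5.1 states that, for bounded drifts which are Lipschitz in the state and continuous in the action, and for bounded Borel rewards,

$$\text{(1.2) holds for all }(\mu,f)\iff Z\text{ is symmetric, or }\#U\neq2.$$

In the remaining case, (1.2) fails at every $(t,x)$ with $t<T$, already for $\mu=0$ and $f=\cos$.

The proof rests on two results about the equation

$$dX_t=dW_t+a(t,X_{t-})\,dZ_t. \tag{1.3}$$

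Suppose that $Z$ is skewed to the right.

- If $a$ is Borel and takes two values, then (1.3) has a strong solution if and only if $a$ is almost everywhere nondecreasing in $x$ (Theorem 3.1).
- If three values are available, then any step function $a(x)$ can be changed on a set of arbitrarily small measure so that (1.3) has a pathwise unique strong solution (Theorem 4.1). The change adds a Cantor set of discontinuities.

With Brownian noise alone, positive step coefficients cause no difficulty in one dimension, by Nakao [15] and Le Gall [13]. An additional independent noise even allows a change of sign, as shown by Prokaj [18]. For symmetric stable noise, uniqueness criteria are due to Komatsu [7] and Belfadli and Ouknine [2], and counterexamples to Bass, Burdzy and Chen [1].

The closest earlier works are those of Li and Mytnik [14] and Fournier [5]. There, monotonicity is part of *sufficient* conditions for uniqueness under asymmetric noise. We are not aware of an earlier proof of its necessity, or of a repair of uniqueness by additional discontinuities.

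We borrow from [5, 7] the use of powers of the distance between two solutions. Write $v^{\langle\alpha\rangle}:=|v|^\alpha\operatorname{sgn}v$. Away from the diagonal, the drift of $|X-Y|^{\alpha-1}$ is a negative multiple of

$$\frac{(a(t,X)-a(t,Y))^{\langle\alpha\rangle}}{X-Y}.$$

With two values this is a difference quotient. We evaluate it, without any regularity of $a$, by a transformation in the spirit of Zvonkin [20]. With three values, the sum of $v^{\langle\alpha\rangle}$ around a cycle is not zero, so small cycles can offset every harmful jump.

Section 2 contains the model and standard estimates. Sections 3 and 4 prove the two results on strong solutions, and Section 5 applies them to (1.2).

## 2. The stochastic control problem

Fix $T>0$, $\alpha\in(1,2)$ and $c_+,c_->0$. Let $Z$ be the centered pure jump Lévy process with Lévy measure

$$\Pi(dz):=(c_+\mathbf 1_{z>0}+c_-\mathbf 1_{z<0})|z|^{-1-\alpha}dz,$$

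and let $W$ be an independent Brownian motion. Changing the signs of $X,W,Z$ exchanges $c_+$ and $c_-$, so we assume $c_+\ge c_-$.

The set $U\subset\mathbb R$ is nonempty and compact, and $f$ is bounded and Borel. The drift $\mu(t,x,u)$ is bounded, Borel, continuous in $u$, and Lipschitz in $x$ uniformly in $(t,u)$.

As in [3], the controls defining $V(t,x)$ are predictable for the completed filtration of the increments of $(W,Z)$ after $t$. A *feedback* is a Borel map $a:[0,T]\times\mathbb R\to U$. A solution of the closed-loop equation is *strong* if it is adapted to this filtration. We define $V^M(t,x)$ as the supremum of $\mathbb E[f(X_T)]$ over all feedbacks and their strong solutions from $(t,x)$.

Primes denote space derivatives. The *drift* of a semimartingale is the density of its compensator. Set

$$\mathcal J_v\psi(x):=\int[\psi(x+vz)-\psi(x)-vz\psi'(x)]\,\Pi(dz).$$

In the estimates below, $v$ ranges over a bounded set.

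Let $P_t$ be the heat semigroup and $p_t$ its kernel. By scaling,

$$|\mathcal J_vp_t(z)|\le C(\sqrt t+|z|)^{-1-\alpha},\qquad \int\mathcal J_vp_t=0. \tag{2.1}$$

Put $\mathcal GB(t):=\int_t^TP_{s-t}B(s)\,ds$. Fix $\gamma\in(\alpha-1,1)$ and set $\sigma:=\gamma+1-\alpha$. We use two standard heat kernel estimates.

- For bounded $B$, the functions $(\mathcal GB)'$ and $\mathcal J_v\mathcal GB$ are bounded and parabolically Hölder, with exponents $\gamma$ and $\sigma$ respectively. On a time interval of length $\tau\to0$ ending at the horizon, their norms are $o(1)\|B\|_\infty$.
- For a fixed large $p<\infty$, the functions $\mathcal GB$, $(\mathcal GB)'$ and $\mathcal J_v\mathcal GB$ are bounded by $C\|B\|_{L^p}$.

For $\theta\in[\alpha-1,1)$, let $I_\pm:=\int_0^\infty(|1\pm z|^\theta-1\mp\theta z)z^{-1-\alpha}dz$. Scaling gives, for $\delta\ne0$,

$$\mathcal J_v|\cdot|^\theta(\delta)=|\delta|^{\theta-\alpha}\big(s_\theta|v|^\alpha-\kappa_\theta v^{\langle\alpha\rangle}\operatorname{sgn}\delta\big), \tag{2.2}$$

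where

$$s_\theta:=\tfrac12(c_++c_-)(I_++I_-),\qquad \kappa_\theta:=\tfrac12(c_+-c_-)(I_--I_+).$$

As a function of $\theta\ge0$, the sum $I_++I_-$ is strictly convex. It vanishes at $0$, and at $\alpha-1$ because $|\cdot|^{\alpha-1}$ is the Riesz kernel. Hence $s_{\alpha-1}=0$ and $s_\theta>0$ for $\theta>\alpha-1$. Concavity gives $I_+<0$, so $\kappa_\theta>0$ when $c_+>c_-$.

If $k$ is supported in $\{r/2\le|\delta|\le2r\}$ and $|k|+r|k'|+r^2|k''|\le1$, then Taylor's formula gives

$$|\mathcal J_vk(\delta)|\le \frac{Cr}{(r\vee|\delta|)^{1+\alpha}},\qquad \int|k(\delta+vz)-k(\delta)|\,|z|\,\Pi(dz)\le\frac{Cr}{(r\vee|\delta|)^{\alpha}}. \tag{2.3}$$

Finally, let $F_\rho(\delta):=\rho^\theta F_1(\delta/\rho)$, where $F_1\ge0$ is smooth and equals $|\delta|^\theta$ for $|\delta|\ge1$. Then

$$|\mathcal J_vF_\rho|\le C\rho^{\theta-\alpha},\qquad |\mathcal J_v(F_\rho-|\cdot|^\theta)(\delta)|\le C\rho^{1+\theta}|\delta|^{-1-\alpha}\quad\text{for }|\delta|\ge2\rho. \tag{2.4}$$

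We work with processes of the form

$$X_t=X_0+\int_0^tm_s\,ds+W_t+\int_0^t\nu_s\,dZ_s+K_t, \tag{2.5}$$

where $m,\nu$ are predictable and obey a fixed bound, and $K$ is an adapted step process with integrable total variation $|K|$.

**Lemma 2.1.** *Let $X$ be as in (2.5), and let $B$ and $f$ be bounded and Borel.*

(i) *With $g=\mathcal GB$, the process $g(t,X_t)+\int_0^t(B-mg'-\mathcal J_\nu g)(s,X_s)ds$ is a martingale, apart from the increments caused by $K$. If $K=0$, then also*
$$\mathbb Ef(X_T)=\mathbb EP_Tf(X_0)+\mathbb E\int_0^T(m_s\partial_x+\mathcal J_{\nu_s})P_{T-s}f(X_s)\,ds.$$

(ii) *We have $\mathbb E\int_0^T|B(t,X_t)|dt\le C(1+\mathbb E|K|)\|B\|_{L^p}$. If $K=0$, this expectation is also at most $C\sup_t\|B(t,\cdot)\|_{L^1}$.*

(iii) *Let $K=0$ and $X_0=x$. For $t_0>0$ and an open interval $I$, the probability $\mathbb P(X_t\in I)$ is bounded away from zero, uniformly in $m$, $\nu$ and $t\in[t_0,T]$.*

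*Proof.* (i) For smooth data this is Itô's formula. Both statements are stable under bounded pointwise limits.

(ii) The first bound follows from (i). For the second, take $B\ge0$ and set $\mathcal TB:=C(|g'|+|\mathcal J_1g|+|\mathcal J_{-1}g|)$. By (i),
$$\mathbb E\int B(t,X_t)dt\le C\sup_t\|B(t)\|_1+\mathbb E\int\mathcal TB(t,X_t)dt.$$
Moreover $\|\mathcal TB(t)\|_q\le C\int_t^T(s-t)^{-\alpha/2}\|B(s)\|_q\,ds$ for $q=1,\infty$. Iteration gives a convergent series and a vanishing remainder.

(iii) Let $x^*\in I$, and choose $M$ such that $|X_{t-h}|\le M$ with probability at least $1/2$. On this event, use Girsanov's theorem to give $W$ the drift $(x^*-X_{t-h})/h$ on $[t-h,t]$. Under the new measure, the conditional mean of $|X_t-x^*|$ on this event is $O(\sqrt h)$. Fix $h$ small. The density then has bounded second moment, and the Cauchy–Schwarz inequality concludes. □

Approximation by continuous functions and Lemma 2.1(ii) give the following fact. Let $X^n,Y^n$ be of the form (2.5), with bounded initial values and bounded $\mathbb E|K|$. If $X^n-Y^n\to0$ in $dt\otimes\mathbb P$-measure, then for bounded Borel $a$,

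$$\mathbb E\int_0^T|a(t,X^n_t)-a(t,Y^n_t)|\,dt\to0. \tag{2.6}$$

The same holds for $Y^n_t=X^n_{(t-h_n)^+}$ with $h_n\to0$.

**Lemma 2.2.** *Let $m,a$ be bounded Borel functions. The equation*
$$dX=m(t,X)dt+dW+a(t,X_-)dZ,\qquad X_0=x,$$
*has a weak solution. It has a strong solution if and only if pathwise uniqueness holds. In that case, a sequence $X^n$ of the form (2.5), started at $x$, converges to this solution uniformly in probability whenever*
$$\mathbb E|K^n|+\mathbb E\int_0^T\big(|m^n_t-m(t,X^n_t)|+|\nu^n_t-a(t,X^n_t)|\big)dt\to0.$$

*Proof.* Such sequences exist: evaluate the coefficients at the state delayed by $1/n$, and use (2.6).

For two such sequences, the joint laws with $(W,Z)$ are tight by Aldous' criterion, since $K^n\to0$ uniformly in probability. Lemma 2.1(ii) passes to the limit and allows us to replace $m,a$ by continuous functions with arbitrarily small error. Stochastic integrals against a Lévy process are stable under joint convergence in law [11]. Every limit is therefore a pair of solutions with the same noise.

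Under pathwise uniqueness, all these limits lie on the diagonal. By the criterion of Gyöngy and Krylov [6], this gives convergence in probability, and the limit is a strong solution.

The converse is an instance of the dual Yamada–Watanabe principle [10], which we verify directly. Let $X,Y$ be solutions with the same noise. For deterministic step functions $e,q$, let $M$ be the mean one martingale obtained by normalizing $\exp(i\int e\,dW+i\int q\,dZ)$. Set $\pi_t(\psi):=\mathbb E[M_t(\psi(X_t)-\psi(Y_t))]$. Itô's formula gives $\pi_t(\psi)=\int_0^t\pi_s(\mathcal A_sP_{t-s}\psi)ds$, where
$$\mathcal A_s\psi:=(m+ie)\psi'+\mathcal J_a\psi+\int(\psi(\cdot+az)-\psi)(e^{iqz}-1)\Pi(dz).$$
Thus $\|\pi_t\|\le C\int_0^t(t-s)^{-\alpha/2}\|\pi_s\|ds$ in total variation, and $\pi=0$.

So $X_t$ and $Y_t$ have the same conditional law given the noise. A strong solution is a function of the noise and can be realized on any such space. Taking it as $X$ gives $Y=X$. □

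## 3. Strong solutions for two-valued feedbacks

**Theorem 3.1.** *Assume $c_+>c_->0$. Let $u_0<u_1$, let $a:[0,T]\times\mathbb R\to\{u_0,u_1\}$ be Borel, and let $x\in\mathbb R$. Then (1.3), with $X_0=x$, has a strong solution on $[0,T]$ if and only if, for almost every $t$, the function $a(t,\cdot)$ agrees almost everywhere with a nondecreasing function.*

The following immediate consequence contrasts with Nakao's theorem.

**Corollary 3.2.** *If $c_+>c_->0$, then (1.3) has a strong solution for $a=1+\mathbf 1_{x>0}$, and has none for $a=1+\mathbf 1_{x\le0}$.*

*Proof of Theorem 3.1.* Rescaling $Z$, we may assume $u_1-u_0=1$. Put $b:=a-u_0\in\{0,1\}$.

**1.** We first prove sufficiency. Null sets do not matter, by Lemma 2.1(ii). So let $b=\mathbf 1_{x>z(t)}$, with $z$ Borel and $[-\infty,\infty]$-valued. Choose $\theta>\alpha-1$ with $s_\theta<\kappa_\theta$.

For two solutions, $b(t,X)-b(t,Y)$ is zero or has the sign of $X-Y$. By (2.2) and (2.4), the drift of $F_\rho(X-Y)$ is nonpositive when $|X-Y|\ge M\rho$, for a fixed large $M$. Otherwise it is at most $C\rho^{\theta-\alpha}\mathbf 1_{|X-z(t)|\le M\rho}$. Lemma 2.1(ii) gives
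$$\mathbb EF_\rho(X_t-Y_t)\le C\rho^{\theta+1-\alpha}\to0.$$
Thus pathwise uniqueness holds, and Lemma 2.2 applies.

**2.** From now on, let $X$ be a strong solution. We construct a second process that is kept away from $X$. Fix $0<t_0<t_1\le T$, with $\tau:=t_1-t_0$ small. Time integrals are over $[t_0,t_1]$, and $\mathcal G$ has horizon $t_1$.

For small $\eta,h>0$, let $Y=X$ before $t_0$, let $Y_{t_0}=X_{t_0}-\eta$, and afterwards let
$$dY_t=dW_t+a(t,Y_{(t-h)-})\,dZ_t.$$
Whenever $|X-Y|\le\eta/2$, reset $Y$ to $X-\eta$. If a jump of $Z$ triggers a reset, we count the jump and the reset as successive moves. Drifts will not include the resets.

Let $N$ be the number of resets, and set
$$\Delta:=X-Y,\qquad \xi_t:=b(t,X_t)-b(t,Y_t).$$
Since the last reset, $\Delta-\eta$ has been an increment of a stochastic integral against $Z$ with bounded integrand. Therefore
$$|\Delta|\ge\eta/2,\qquad\mathbb E\sup|\Delta|\le C,\qquad\mathbb EN\le C(\eta),$$
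uniformly in $h$.

By (2.6), the expected time during which $a(t,Y_{t-h})\ne a(t,Y_t)$ tends to zero with $h$. For fixed $\eta$ we shall use finitely many drift formulas, and each changes by at most a constant at those times. We choose $h=h(\eta)$ so small that this expected time and its total effect are at most $\eta$, and omit these errors. We may thus compute as if $Y$ had coefficient $a(t,Y_{t-})$.

Set
$$\kappa:=\kappa_{\alpha-1},\qquad\varepsilon:=\frac{\sigma(\alpha-1)}4,\qquad\theta:=\alpha-1+\varepsilon,\qquad\mathcal E:=\mathbb E\int|\xi|\,|\Delta|^{\varepsilon-1}dt<\infty.$$
The main task is to show that $\mathcal E\to0$ as $\eta\to0$. Constants below do not depend on $\eta$.

**3.** We next represent $\xi/\Delta$ as a drift. Let $\omega$ be either the constant $1$ or the function $(1+|x-x_0|^2/L^2)^{-\alpha/2}$, for given $x_0\in\mathbb R$ and $L>0$. Define
$$B(t,x):=\omega(x)b(t,x)-\int_{-\infty}^x\omega'(z)b(t,z)\,dz.$$
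This is a bounded multiple of $\mathbf 1_{x>x_0}$, plus a term $O(\omega)$. By (2.1), for $s\le1$,
$$|\mathcal J_uP_sB|\le Cs^{-\alpha/2}\omega,\qquad |\mathcal J_uP_sM|\le Cs^{-\alpha/2}\|M/\omega\|_\infty\,\omega.$$
For small $\tau$, the map $M\mapsto\mathcal J_a\mathcal G(B+M)$ is therefore a contraction in the norm $\|M/\omega\|_\infty$. We obtain $g=\mathcal G(B+\mathcal J_ag)$, and
$$\varphi:=\omega+\mathcal J_{u_1}g-\mathcal J_{u_0}g\quad\text{satisfies}\quad|\varphi-\omega|\le C\tau^{1-\alpha/2}\omega\le\omega/2. \tag{3.1}$$
For the decaying weight, $\mathcal J_ag$ vanishes at infinity, so
$$g(t_0,+\infty)-g(t_0,-\infty)=-\iint\omega'(z)b(t,z)\,dz\,dt. \tag{3.2}$$

Let $D(t,x,y):=\int_0^1g'(t,y+r(x-y))dr$. This function is bounded and $\gamma$-Hölder in $(x,y)$. Write $D$ for $D(t,X,Y)$, and $D^z$ for its value after a jump $z$ of $Z$.

By Lemma 2.1(i), the process $D\Delta=g(t,X)-g(t,Y)$ has drift $-B(t,X)+B(t,Y)$. The process $\Delta$ has no drift and no Brownian part. The product rule gives
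$$\Delta\cdot\operatorname{drift}(D)=-B(t,X)+B(t,Y)-\int\xi z\,(D^z-D)\,\Pi(dz).$$

In $D^z-D$, replace the pre-jump position $Y$ by $X$, keeping both jump sizes. The error is $O(|z|^\gamma\wedge|\Delta|^\gamma)$, and contributes $O(|\xi||\Delta|^\sigma)$ to the integral. After this replacement, the integral equals $\xi(\mathcal J_{u_1}g-\mathcal J_{u_0}g)(t,X)$. Also,
$$B(t,X)-B(t,Y)=\omega(Y)\xi+\int_Y^X\omega'(z)(b(t,X)-b(t,z))\,dz.$$
Let $o_t$ be the average of $|b(t,X_t)-b(t,\cdot)|$ between $X_t$ and $Y_t$. We conclude that
$$\operatorname{drift}(D)=-\varphi(t,X)\frac\xi\Delta+O\big(|\xi||\Delta|^{\sigma-1}\big)+O\big(\|\omega'\|_\infty(|\xi|+o_t)\big). \tag{3.3}$$

**4.** By (2.2), the drift of $|\Delta|^{\alpha-1}$ is $-\kappa\xi/\Delta$. To cancel it against (3.3), we multiply by a smoothed version of $\varphi$.

Let $r_j:=2^{-j}$. Take a smooth dyadic partition of unity $(\chi_j)_{j\ge0}$ on $\mathbb R\setminus\{0\}$, with $\chi_0$ supported in $\{|\delta|\ge1/2\}$ and $\chi_j$ supported in $\{r_j/2\le|\delta|\le2r_j\}$ for $j\ge1$. Let $\varphi_j$ be a mollification of $\varphi$ at parabolic scale $L_j:=r_j^{(\alpha-1)/4}$. Then $|\varphi_j-\varphi|\le Cr_j^\varepsilon$. Set
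$$R:=|\Delta|^{\alpha-1}\sum_j\chi_j(\Delta)\varphi_j(t,X),\qquad H:=R-\kappa D.$$

Itô's formula applies because $|\Delta_-|\ge\eta/2$. The drift of $R$ has three parts.

- The motion of $(t,X)$ contributes $O(|\Delta|^{(\alpha-1)/2}+|\Delta|^{\alpha-1})$, since the generator of $(t,X)$ applied to $\varphi_j$ is $O(L_j^{-2})$.
- The motion of $\Delta$ contributes $-\kappa\varphi\xi/\Delta+O(|\xi|(1+|\Delta|^{\varepsilon-1}))$. To see this, write $\varphi_j=\varphi+(\varphi_j-\varphi)$ and sum the first bound in (2.3).
- The covariation contributes $O(|\xi|(1+|\Delta|^{-(\alpha-1)/4}))$, by $|\varphi_j'|\le C/L_j$ and the second bound in (2.3).

Together with (3.3), this gives
$$|\operatorname{drift}(H)|\le C\big(|\xi||\Delta|^{\varepsilon-1}+|\xi|+o_t+|\Delta|^{(\alpha-1)/2}+|\Delta|^{\alpha-1}\big). \tag{3.4}$$
A reset changes $H$ by $O(\eta^{\alpha-1})$, and this change is at least
$$(1-2^{1-\alpha})\varphi\,\eta^{\alpha-1}-C\eta^{\alpha-1+\varepsilon}. \tag{3.5}$$
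Taking expectations with $\omega=1$, we get
$$\eta^{\alpha-1}\mathbb EN\le C(1+\mathcal E). \tag{3.6}$$

**5.** In this step and the next, $\omega=1$. Let $\lambda>0$ be small, and take $\tau$ so small that $|\varphi-1|\le\lambda$ and that $\zeta:=\kappa g'$ has small Hölder norm. Constants $C$ do not depend on $\lambda$. Fix $j\ge J$, where $J$ is large depending on $\lambda$, and put
$$y:=\lambda r_j^{\alpha-1},\qquad\ell:=y^{1/\gamma}.$$
We construct a corrector of size $y$.

Write $\mathcal L:=\partial_t+\frac12\partial_x^2+\mathcal J_a$. A mollification $\zeta_\ell$ at parabolic scale $\ell$ satisfies
$$|\zeta_\ell-\zeta|\le y/2,\qquad|\mathcal L\zeta_\ell|\le C_1y/\ell^2.$$
Define $\beta(r):=C_1\ell^{-2}(|r|-5y)^+\operatorname{sgn}r$. Picard iteration gives a bounded mild solution of
$$\mathcal L\bar G=\beta(\bar G)-\mathcal L\zeta_\ell,\qquad\bar G(t_1,\cdot)=0.$$
Along a weak solution of (1.3) from any point, $(\pm\bar G-6y)^+$ are submartingales with terminal value zero. Hence $|\bar G|\le6y$.

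Apply Duhamel's formula over a time $c\ell^2$, or up to $t_1$ if that comes first. For small $c$, it gives $\|\mathcal J_u\bar G\|_\infty\le Cy\ell^{-\alpha}$, and then $\|\bar G'\|_\infty\le Cy/\ell$. Thus $\bar G+\zeta_\ell$ is $\gamma$-Hölder in $x$ with constant $C$.

Set $G:=(\bar G+\zeta_\ell)(t,X)-\kappa D$. A jump $z$ of $Z$ changes $G$ by at most $C|z|^\gamma$, and
$$\operatorname{drift}(G)=\beta(\bar G)+\kappa\varphi\,\xi/\Delta+O(|\xi||\Delta|^{\sigma-1}). \tag{3.7}$$
Since $\gamma>\alpha-1$, for small $\tau$ and large $J$ we also have
$$|G-\bar G|\le y\quad\text{if }|\Delta|\le2r_j,\qquad\qquad|G|\le7y+R/2\quad\text{always}. \tag{3.8}$$
The second bound uses $|\zeta(t,X)-\kappa D|\le\frac14(1\wedge|\Delta|^\gamma)\le R/2$.

**6.** We now estimate $\mathcal E$. Resets increase $|\Delta|^\theta$. With $k_j(\delta):=|\delta|^\varepsilon\chi_j(\delta)$, formula (2.2) therefore gives
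$$s_\theta\mathcal E\le\mathbb E|\Delta_{t_1}|^\theta+\kappa_\theta\sum_jI_j,\qquad I_j:=\mathbb E\int k_j(\Delta)\frac\xi\Delta\,dt. \tag{3.9}$$
Only indices with $r_j\ge\eta/4$ contribute. Let $\mathcal E_j$ be the part of $\mathcal E$ coming from $\Delta\in\operatorname{supp}\chi_j$, so that $\sum_j\mathcal E_j\le3\mathcal E$. For $j\ge J$, we split $I_j$ according to whether $G>-3y$.

*(a) The part where $G>-3y$.* Consider the nonnegative process $k_j(\Delta)(G+3y)^+$. When $\Delta\notin\operatorname{supp}\chi_j$, it vanishes and its drift is nonnegative.

When $\Delta\in\operatorname{supp}\chi_j$, (3.8) shows that $(G+3y)^+\le10y$, and that $G>-3y$ implies $\beta(\bar G)\ge0$. By the product rule, convexity and (3.7), its compensator then increases at a rate of at least
$$\kappa\varphi\,k_j(\Delta)\frac\xi\Delta\mathbf 1_{G>-3y}-C(\lambda+r_j^\sigma)|\xi|\,r_j^{\varepsilon-1}.$$
Here $\lambda$ comes from $10y|\mathcal J_\xi k_j|$. The factor $r_j^\sigma$ comes from the error in (3.7) and from the covariation, which is bounded by $C|\xi|r_j^\varepsilon\int(1\wedge|z|/r_j)|z|^\gamma\Pi(dz)$.

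The terminal value of the process is at most $Cr_j^\varepsilon$. A reset can lower it only if $r_j\le\eta$, and then by at most $Cr_j^\varepsilon\eta^{\alpha-1}$. Using (3.6) and $|\varphi-1|\le\lambda$, we obtain
$$\mathbb E\int k_j(\Delta)\frac\xi\Delta\mathbf 1_{G>-3y}\,dt\le C(\lambda+r_j^\sigma)\mathcal E_j+Cr_j^\varepsilon(1+\mathcal E). \tag{3.10}$$

*(b) The part where $G\le-3y$.* Consider $Q:=R+G$, whose drift is $\operatorname{drift}(H)+\beta(\bar G)$.

If $Q\le0$, then (3.8) gives $R\le14y$. For small $\lambda$ this forces $|\Delta|<r_j/2$. Then $\bar G\le G+y\le y$, and hence $\beta(\bar G)\le0$. We also have $Q^-\le7y$ at all times.

Now suppose that $\Delta\in\operatorname{supp}\chi_j$, $\xi\ne0$ and $G\le-3y$. Then $Q>0$. Since $c_+$ and $c_-$ are both positive, jumps satisfying $|\Delta+\xi z|^{\alpha-1}\le y/2$ occur at a rate of at least $c_\lambda r_j^{-\alpha}$. After such a jump, $R\le y$ and $G\le-3y+Cr_j^\gamma\le-2y$. Thus $Q^-$ jumps from $0$ to at least $y$.

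Apply the Tanaka–Meyer formula to $Q^-$, and keep only these jumps among its nonnegative terms. By (3.4) and (3.6),
$$r_j^{-1}\,\mathbb E\int|\xi|\,\mathbf 1_{\Delta\in\operatorname{supp}\chi_j}\mathbf 1_{G\le-3y}\,dt\le C_\lambda(1+\mathcal E). \tag{3.11}$$

Combining (3.10) and (3.11) gives
$$\sum_{j\ge J}I_j\le C(\lambda+r_J^\sigma)\mathcal E+C_\lambda r_J^\varepsilon(1+\mathcal E).$$
Fix $\lambda$ small enough. For every large $J$, the terms containing $\mathcal E$ can be absorbed in (3.9), which leaves
$$\mathcal E\le C\,\mathbb E|\Delta_{t_1}|^\theta+C_J\,\mathbb E\int|\xi|\,dt+C_\lambda r_J^\varepsilon. \tag{3.12}$$

In particular, $\mathcal E$ is bounded as $\eta\to0$. By (3.6), the resets have expected total variation $O(\eta^{2-\alpha})$. Lemma 2.2 now shows that $\Delta\to0$ uniformly in probability. By (2.6), $\mathbb E\int|\xi|dt\to0$. Letting $\eta\to0$ and then $J\to\infty$ in (3.12) proves that $\mathcal E\to0$.

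**7.** Finally, take the decaying weight $\omega$, with $\tau$ small enough for (3.1) and for Steps 5 and 6.

We have $\mathbb E\int o_t\,dt\to0$, by Lebesgue's differentiation theorem and Lemma 2.1(ii). Hence the expected integral of the right side of (3.4) tends to zero. Since $\varphi\ge0$, (3.5) and (3.6) show that the expected negative contribution of the resets to $H$ is $O(\eta^\varepsilon)$. Therefore, for every $A\in\mathcal F_{t_0}$,
$$\liminf_{\eta\to0}\mathbb E[\mathbf 1_A(H_{t_1}-H_{t_0})]\ge0.$$

Because $g(t_1,\cdot)=0$, we have $H_{t_1}\to0$ in $L^1$. Also $H_{t_0}\to-\kappa g'(t_0,X_{t_0})$ in $L^1$. Thus $g'(t_0,X_{t_0})\ge0$ almost surely. By continuity and Lemma 2.1(iii), $g'(t_0,\cdot)\ge0$ everywhere. Then (3.2) yields
$$\int_{t_0}^{t_1}\!\!\int\omega'(z)b(t,z)\,dz\,dt\le0.$$

The permitted length $\tau$ does not depend on $t_0$. Adding intervals, we get this inequality for all $t_0<t_1$, all $x_0$ and all $L$. Since $\alpha>1$, the normalized weights form an approximate identity as $L\to0$. Hence $\partial_xb\ge0$ in the sense of distributions, as claimed. □

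## 4. Strong solutions with a third action

We now consider
$$dX_t=\mu(t,X_t,a(X_t))\,dt+dW_t+a(X_{t-})\,dZ_t. \tag{4.1}$$
Pathwise uniqueness is understood from every initial time and every, possibly random, initial value.

**Theorem 4.1.** *Let $U_0\subset U$ be finite, and let $a_0:\mathbb R\to U_0$ be a step function with finitely many jumps.*

(i) *If $c_+=c_-$, then pathwise uniqueness holds for (4.1) with $a=a_0$.*

(ii) *If $c_+>c_-$ and $\#U_0\ge3$, then pathwise uniqueness holds for some Borel $a:\mathbb R\to U_0$ that differs from $a_0$ on a set of arbitrarily small measure.*

Part (i) combines the arguments of [7] and [13]; compare [2]. Part (ii) uses the following construction.

**Lemma 4.2.** *Let $\#U_0\ge3$. There is a constant $C_0$, depending only on $U_0$, such that for every small $\vartheta>0$ there exist a Borel $a:\mathbb R\to U_0$, a compact set $\mathcal C$ and constants $C,e_0>0$ with the following properties.*

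(a) *We have $|\{a\ne a_0\}|\le\vartheta$, and $a$ is locally constant off $\mathcal C$. For $r\le1$, the $r$-neighborhood of $\mathcal C$ has measure at most $Cr^{1-\vartheta}$.*

(b) *For every small $\delta_*\ne0$, with $r=|\delta_*|$, there are at most $Cr^{-\vartheta}$ disjoint intervals $I$, each meeting $\mathcal C$ and of length at most $Cr$. There are Borel functions $S,A$, supported in their union and bounded by $C/r$, with $\int_IS\le C_0$ and $\int_IA\ge1$ for each $I$, such that*
$$\frac{|a(x)-a(x-\delta)|^\alpha}{|\delta|}\le S(x),\qquad\frac{(a(x)-a(x-\delta))^{\langle\alpha\rangle}}\delta\ge A(x)$$
*for all $x$, whenever $|\delta/\delta_*-1|\le e_0$.*

*Proof.* **1.** For $u\in U_0$, choose distinct $p,q\in U_0\setminus\{u\}$ such that
$$c(u):=(p-u)^{\langle\alpha\rangle}+(q-p)^{\langle\alpha\rangle}+(u-q)^{\langle\alpha\rangle}>0.$$
This is possible because the sum is nonzero, by strict superadditivity of $r^\alpha$, and changes sign when $p$ and $q$ are exchanged. Choose $n$ such that $nc(u)+(u'-u)^{\langle\alpha\rangle}\ge4$ for all $u,u'\in U_0$.

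For $d<1/(4n)$, define a pattern $\pi=\pi^{uu'}$. Start from $u$ on $(-\infty,0)$ and $u'$ on $[0,\infty)$. For $i=1,\dots,n$, insert the value $p$ on $[-i/n,-i/n+d)$ and the value $q$ on $[-i/n+d,-i/n+2d)$. The pattern has $3n+1$ jumps, and their signed $\alpha$-th powers sum to at least $4$.

For small $d$, we claim that for all $\delta\ne0$,
$$\frac1\delta\int(\pi(x)-\pi(x-\delta))^{\langle\alpha\rangle}dx\ge(u'-u)^{\langle\alpha\rangle}-\frac1{3n+1}. \tag{4.2}$$
The left side is even in $\delta$, so take $\delta>0$. If $\delta>1/(2n)$, the insertions change it by $O(n^2d)$, which suffices.

If $\delta\le1/(2n)$, the insertions act separately. With $\psi(w):=(w-u)^{\langle\alpha\rangle}$, we have for $w,w'\in\{u,p,q\}$
$$(w'-w)^{\langle\alpha\rangle}=\psi(w')-\psi(w)+c(u)\big(\mathbf 1_{(w,w')=(p,q)}-\mathbf 1_{(w,w')=(q,p)}\big).$$
The terms in $\psi$ integrate to zero, and the ordered pair $(q,p)$ does not occur. Each insertion therefore contributes a nonnegative amount. This proves (4.2).

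**2.** Let $l_k:=l_1\lambda^{k-1}$, with $l_1$ and $\lambda$ small. Obtain $a_k$ from $a_{k-1}$ by replacing each jump, say at $z$ from $u$ to $u'$, with $\pi^{uu'}((x-z)/l_k)$ on $[z-l_k,z]$.

The function $a_k$ has $C(3n+1)^k$ jumps, separated by at least $dl_k$. All later changes lie in the intervals $[z-2l_{k+1},z]$, where $z$ runs over these jumps. Let $\mathcal C$ be the intersection over $k$ of the unions of these intervals. Set $a:=\lim a_k$ off $\mathcal C$, and give $a$ a fixed value on $\mathcal C$. If $3n+1\le\lambda^{-\vartheta}$ and $l_1$ is small, then (a) holds.

**3.** Choose $k\ge3$ with $\sqrt\lambda\,l_k\le r\le l_k/\sqrt\lambda$. Take the intervals $I=[z-2l_{k-1},z+l_{k-1}]$, where $z$ runs over the jumps of $a_{k-2}$.

In each $I$, the $3n+1$ jumps of $a_{k-1}$ are much farther apart than $r+l_k$, provided $\lambda$ is small. Summing (4.2) over them gives, for $v_*(x):=a_k(x)-a_k(x-\delta_*)$,
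$$\int_I\frac{v_*^{\langle\alpha\rangle}}{\delta_*}\ge3,\qquad\int_I\frac{|v_*|^\alpha}r\le(3n+1)^2(\operatorname{diam}U_0)^\alpha.$$

Let $E$ be the set of $x\in I$ such that $x$ or $x-\delta_*$ lies within $2l_{k+1}+e_0r$ of a jump of $a_k$. Then $|E|\le C'(\sqrt\lambda+e_0)r$, where $C'$ denotes constants depending only on $U_0$. On $I\setminus E$, we have $a(x)-a(x-\delta)=v_*(x)$ for all the permitted $\delta$. For small $\lambda$ and $e_0$, (b) follows by taking, on $I$,
$$S:=\frac{2|v_*|^\alpha+C'\mathbf 1_E}r,\qquad A:=\frac{v_*^{\langle\alpha\rangle}}{\delta_*}-\frac{2e_0|v_*|^\alpha+C'\mathbf 1_E}r.\qquad\square$$

*Proof of Theorem 4.1.* Let $X,Y$ be solutions with the same noise and initial value. Write $\Delta:=X-Y$ and $v:=a(X)-a(Y)$. The drift of $\Delta$ is $O(|\Delta|+\mathbf 1_{v\ne0})$.

**1.** We prove (i). Let $\Lambda_t:=t+\int_0^t\mathbf 1_{v\ne0}|\Delta|^{-1}ds$, and let $\mathfrak n(x)$ count the jumps of $a_0$ to the left of $x$. Almost everywhere, the integrand is at most $(\mathfrak n(X)-\mathfrak n(Y))/\Delta$. For a mollification of $\mathfrak n$, this quotient is the average of its derivative at the points $Y+r\Delta$, $0\le r\le1$. Each of these processes has the form (2.5). Lemma 2.1(ii) and Fatou's lemma give $\mathbb E\Lambda_T<\infty$.

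Choose smooth even probability densities $h_n$, supported in $\{0<|z|<1/n\}$, with $h_n(z)\le1/(n|z|)$. Then $\Phi_n:=|\cdot|^{\alpha-1}*h_n$ satisfies
$$\Phi_n\to|\cdot|^{\alpha-1}\text{ uniformly},\qquad|\Phi_n'(\delta)|\le C|\delta|^{\alpha-2},\qquad\mathcal J_v\Phi_n=c|v|^\alpha h_n.$$
The compensator of $\Phi_n(\Delta)$ is thus at most $C(|\Delta|^{\alpha-1}+1/n)\,d\Lambda$. Applying Itô's formula to $e^{-C\Lambda}\Phi_n(\Delta)$ and letting $n\to\infty$ gives $\Delta=0$.

**2.** We turn to (ii). Choose $\theta=\alpha-1+\varepsilon<1$, with $0<\varepsilon<\alpha-1$ so small that $4C_0s_\theta\le\kappa_\theta$. Apply Lemma 4.2 with $\vartheta<\min(\varepsilon,2-\alpha)$.

Take a smooth partition of unity $(\chi_j)$ on $\mathbb R\setminus\{0\}$ by rescaled bumps supported in $\{|\delta/\delta_j-1|\le e_0\}$, where the $\delta_j$ form a geometric sequence on each half-line. Put $r_j:=|\delta_j|$ and $k_j:=|\delta|^\varepsilon\chi_j$. With $S,A$ given by the lemma at $\delta_*=\delta_j$, set $q_j:=2s_\theta S-\kappa_\theta A$.

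Then $\int_Iq_j\le-\kappa_\theta/2$ on each interval $I$. By (2.2), for small $\Delta\ne0$,
$$\mathcal J_v|\cdot|^\theta(\Delta)\le-s_\theta|v|^\alpha|\Delta|^{\varepsilon-1}+\sum_jk_j(\Delta)q_j(X). \tag{4.3}$$

**3.** Let $\mathcal A:=\frac12\partial_x^2+\mu\partial_x+\mathcal J_a$. For small $r=r_j$, we construct $w_j\in W^{2,\infty}$ such that
$$\mathcal Aw_j\le-q_j+Cr^{1-\vartheta},\qquad|w_j|\le Cr^{1-\vartheta},\qquad|w_j'|\le Cr^{-\vartheta}. \tag{4.4}$$

Consider one interval $I$, and place the origin at its center. Choose $M$, independent of $r$, with $I\subset I':=[-Mr,Mr]$ and $M^2\ge2/(\alpha-1)$. Let $w$ vanish to the left of $I'$ and satisfy
$$\tfrac12w''=-q_j\mathbf 1_I+\frac{\mathbf 1_{I'}}{2Mr}\int_Iq_j.$$
The right side has integral zero, so $w'$ is supported in $I'$. Moreover $|w|+r|w'|+r^2|w''|\le Cr$. With $\varrho:=(r^2+x^2)^{1/2}$, it follows that
$$|\mu w'|+|\mathcal J_aw|\le Cr\varrho^{-\alpha}.$$

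To absorb this error, let $\tilde w$ be $\varrho^{2-\alpha}$ multiplied by a fixed smooth cutoff equal to $1$ near zero. We have
$$(\varrho^{2-\alpha})''=(2-\alpha)\varrho^{-\alpha-2}\big(r^2-(\alpha-1)x^2\big),$$
which is at most $-c\varrho^{-\alpha}$ off $I'$. The other terms of $\mathcal A\tilde w$ are $O(1+\varrho^{2-2\alpha})$, of lower order as $\varrho\to0$. Hence
$$\mathcal A\tilde w\le-c\varrho^{-\alpha}+Cr^{-\alpha}\mathbf 1_{I'}+C.$$
For a large fixed $C_2$ and all small $r$,
$$\mathcal A(w+C_2r\tilde w)\le-q_j\mathbf 1_I-\Big(\frac{\kappa_\theta}{4Mr}-Cr^{1-\alpha}\Big)\mathbf 1_{I'}+Cr\le-q_j\mathbf 1_I+Cr.$$
Summing over the intervals $I$ gives (4.4).

**4.** Fix a small $\delta_0$. For $\rho\ll\delta_0$, consider
$$\Psi:=F_\rho(\Delta)+\sum_{\rho\le r_j\le2\delta_0}k_j(\Delta)w_j(X),$$
stopped at $\tau_0:=\inf\{t:|\Delta_t|\ge\delta_0\}$. Since $1-\vartheta>\alpha-1$, we have $\Psi\ge\frac12|\Delta|^\theta-C\rho^\theta$. Itô's formula applies to $w_j$ by mollification and Lemma 2.1(ii).

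By (2.3) and (4.4), the terms $w_j\mathcal J_vk_j$ and the covariations have total absolute value at most
$$C\mathbf 1_{v\ne0}(\rho\vee|\Delta|)^{1+\varepsilon-\vartheta-\alpha}.$$
The terms $k_j\mathcal Aw_j$ cancel the sum in (4.3), up to $C|\Delta|^\theta$. Using also (2.4), we find that for $M'\rho\le|\Delta|<\delta_0$,
$$\operatorname{drift}(\Psi)\le C|\Delta|^\theta+|v|^\alpha|\Delta|^{\varepsilon-1}\Big(-s_\theta+C(M')^{-1-\theta}+C\delta_0^{2-\alpha-\vartheta}+C\delta_0^{\alpha-1}\Big).$$
Here we used that the nonzero values of $|v|$ are bounded below. The last term in the bracket comes from the drift of $\Delta$. The bracket is negative for large $M'$ and small $\delta_0$.

For $|\Delta|<M'\rho$, the drift is at most
$$C\rho^\theta+C\rho^{\varepsilon-1}\mathbf 1_{\operatorname{dist}(X,\mathcal C)\le C\rho}.$$
Lemmas 2.1(ii) and 4.2(a) now give
$$\mathbb E|\Delta_{t\wedge\tau_0}|^\theta\le C\rho^{\varepsilon-\vartheta}+C\int_0^t\mathbb E|\Delta_{s\wedge\tau_0}|^\theta ds.$$
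Let $\rho\to0$. Gronwall's lemma gives $\Delta=0$. □

## 5. Application to the sufficiency of Markov controls

**Theorem 5.1.** *Under the assumptions of Section 2, the following hold.*

(i) *Suppose that $c_+=c_-$ or $\#U\ne2$. For all $\epsilon,M>0$, there is a finite-valued feedback whose closed-loop equation has a pathwise unique strong solution from every $(t,x)$, and whose reward is at least $V(t,x)-\epsilon$ whenever $|x|\le M$. In particular, $V^M=V$.*

(ii) *Suppose that $c_+\ne c_-$ and $\#U=2$. For $\mu=0$ and $f=\cos$, we have $V^M(t,x)<V(t,x)$ for all $t<T$ and $x\in\mathbb R$.*

*Proof.* **1.** We solve the dynamic programming equation in the mild form
$$\mathsf v(t)=P_{T-t}f+\mathcal G\mathsf H(t),\qquad\mathsf H:=\max_{u\in U}\big(\mu(\cdot,u)\mathsf v'+\mathcal J_u\mathsf v\big).$$
By (2.1), this is a contraction for $\mathsf H$ in the norm $\sup_te^{-k(T-t)}(T-t)^{\alpha/2}\|\mathsf H(t)\|_\infty$, when $k$ is large.

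The regret $\mathsf r(t,x,u):=\mathsf H-\mu(\cdot,u)\mathsf v'-\mathcal J_u\mathsf v$ is continuous in $u$, has minimum zero, and satisfies $0\le\mathsf r\le C(T-t)^{-\alpha/2}$. Lemma 2.1(i), after truncating $\mathsf H$, shows that for every control,
$$\mathbb Ef(X_T)=\mathsf v(t,x)-\mathbb E\int_t^T\mathsf r(s,X_s,\nu_s)\,ds. \tag{5.1}$$

Fix a compact rectangle in $[0,T)\times\mathbb R$. There is a finite-valued feedback $a$, constant on the cells of a finite rectangular partition, for which $\mathsf r(\cdot,a)$ is arbitrarily small in $L^p$ on that rectangle. To obtain it, minimize $\mathsf r$ over a fine finite subset of $U$ and approximate the minimizer in measure.

The contribution to (5.1) from outside a large rectangle is small, uniformly over controls and over $|x|\le M$. By Lemma 2.1(ii), every solution of the corresponding closed-loop equation has reward at least $\mathsf v-\epsilon$. This persists under any sufficiently small modification of $a$ in measure.

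By (2.6), the same bound holds, up to an arbitrarily small error, for the control that evaluates $a$ at a slightly delayed state. That control is admissible, so $V=\mathsf v$.

**2.** We prove (i). The case $\#U=1$ is trivial. Otherwise, apply Theorem 4.1 on each time interval of the partition. If $c_+>c_-$, first enlarge the finite set of actions so that it has at least three points. The resulting feedback has pathwise uniqueness from every initial condition. By Lemma 2.2 its solutions are strong, and Step 1 gives the bound on the reward.

**3.** We prove (ii). Let $U=\{u_0,u_1\}$ with $u_0<u_1$. Since $f=\cos$ is smooth, the fixed point $\mathsf H$ is bounded. Hence, uniformly as $s\uparrow T$,
$$(\mathcal J_{u_1}-\mathcal J_{u_0})\mathsf v(s,\cdot)\to(\mathcal J_{u_1}-\mathcal J_{u_0})\cos.$$
The limit is a nonzero sinusoid. Indeed, the characteristic exponent of $Z$ has the form $-c|u|^\alpha+ic'u^{\langle\alpha\rangle}$ with $cc'\ne0$, and is therefore injective.

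Consequently there are $c_1>0$, a time $t'\in(t,T)$, and open intervals $I_1$ to the left of $I_2$, such that for $s\in[t',T)$,
$$\mathsf r(s,\cdot,u_0)\ge c_1\text{ on }I_1,\qquad\mathsf r(s,\cdot,u_1)\ge c_1\text{ on }I_2.$$

Let $a$ have a strong solution from $(t,x)$. By Theorem 3.1, for almost every $s>t$, either $a(s,\cdot)=u_0$ almost everywhere on $I_1$, or $a(s,\cdot)=u_1$ almost everywhere on $I_2$. Thus (5.1) gives
$$V(t,x)-\mathbb Ef(X_T)\ge c_1\int_{t'}^T\min_{i=1,2}\mathbb P(X_s\in I_i)\,ds.$$
By Lemma 2.1(iii), the right side has a positive lower bound independent of $a$. □

**Remark 5.2.** *(An action invisible to the Hamiltonian)* Take skewed noise, $\mu=0$ and $f=\cos$. Since $\mathcal J_{1/2}=2^{-\alpha}\mathcal J_1$, the action sets $\{0,1\}$ and $\{0,\frac12,1\}$ have the same Hamiltonian and the same value $V$. Markov feedbacks achieve this value for the second set and not for the first. So the dynamic programming equation does not determine whether (1.2) holds.

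**Remark 5.3.** *(Cases not treated)* The presence of jumps of both signs is used in (3.11). We do not prove the necessity part of Theorem 3.1 for one-sided stable noise. The range $\alpha\le1$ and multidimensional states are not treated either.
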